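# Ranking from Arbitrarily Corrupted Binary Labels: A Converse to AUC Immunity

Claude

*Autonomous unpublished manuscript*

## Abstract

When the two classes contaminate one another, the area under the ROC curve (AUC) can be optimised by treating the corrupted sample as clean (Menon et al., 2015). This paper asks which *other* corruptions can be ignored, and what it costs to ignore the rest. We place no restriction on the corruption, and have three findings. First, up to a universal constant, the worst-case AUC lost by ignoring a corruption *equals an explicit distance from mutual contamination*. Whenever this distance is positive, the corruption reverses ROC dominance for some pair of scorers, so no measure that respects dominance is immune. Second, for instance-dependent label noise, we compute the loss *exactly*. Third, in *every* corruption model that allows the observed labels to be clean, ignoring the corruption is a minimax rule for model selection, up to a universal constant.

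## 1. Ignoring an arbitrary corruption

Practitioners routinely compare scorers on labels they know to be unreliable. In the *mutually contaminated* (*MC*) framework of Scott et al. (2013), each observed class is a mixture of the two true classes. Menon et al. (2015) showed that the practice is then sound for the balanced error (BER) and the AUC: the corrupted value of either is an increasing affine function of the clean value. They went on to study which other *measures* are immune, and left more general corruptions for future work.

Many corruptions lie outside the MC framework. Annotators err more on hard instances, samples are collected with bias, and both classes may contain outliers. Some of these are known to preserve the Bayes-optimal ranking (Menon et al., 2018; Kato et al., 2019). Immunity is stronger, since it covers comparisons between imperfect scorers, and hence misspecified models. This raises two questions: to which *corruptions* is the AUC immune, and does approximate immunity force a corruption to be close to one of them?

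We answer both for an arbitrary pair of clean and corrupted distributions. The AUC is immune only to mutual contamination, provided its weights may be negative, and the price of ignoring any corruption is proportional to a distance from this family (§3). The constants do not depend on the instance space or the distributions. The BER is immune to a larger family, and the gap between the two measures is accounted for by drift in the marginal (§4). When the marginal is unchanged, we obtain exact formulae (§5). Finally, no selection rule improves on ignoring the corruption by more than a constant factor (§6).

All results concern population quantities, so the losses we identify do not vanish with more data. Proofs are in the appendices.

## 2. Background and problem setup

Let $D$ be a distribution on $\mathcal X\times\{\pm1\}$ with class-conditionals $P,Q$, base rate $\pi$, marginal $M$ and class-probability function $\eta$. The *corrupted* distribution $\bar D$ is any other distribution on this space, with constituents $\bar P,\bar Q,\bar\pi,\bar M,\bar\eta$. We assume only that $\pi,\bar\pi\in(0,1)$, $P\ne Q$ and $\bar P\ne\bar Q$.

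For a signed measure $\nu$, write $\nu(h)=\int h\,d\nu$ and $\|\nu\|=\sup_{|h|\le1}\nu(h)$.

### 2.1. Classifiers, scorers, and the AUC

Classifiers and scorers may be randomised, with fresh randomness for each instance. We identify a classifier with its probability $f\colon\mathcal X\to[0,1]$ of predicting positive, so that $\mathrm{BER}^D(f)=\frac12-\frac12(P-Q)(f)$.

Randomisation is only a convenience. If the four class-conditionals are atomless, every finite-valued randomised scorer has a deterministic counterpart with the same four score distributions (Dvoretzky et al., 1951). Apart from Proposition 4, all our constructions are finite-valued.

For signed measures $\nu,\nu'$, let $\nu\wedge\nu'=\nu\otimes\nu'-\nu'\otimes\nu$, and note that $\|\nu\wedge\nu'\|\le2\|\nu\|\,\|\nu'\|$. Define
$$W=P\wedge Q,\qquad \bar W=\bar P\wedge\bar Q .$$
We also regard these as bilinear forms. Thus $W(f,g)=P(f)Q(g)-Q(f)P(g)$, and $W(\cdot,g)$ is the signed measure $Q(g)P-P(g)Q$. For every real $t$,
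$$W=(P-Q)\wedge\big(tP+(1-t)Q\big).\tag{1}$$

Given a scorer $s$, let $\sigma_s(x,x')=\mathbb E\,\mathrm{sign}(s(x)-s(x'))$. With ties counted as one half,
$$\mathrm{AUC}^D(s)=\frac12+\frac14\int\sigma_s\,dW.\tag{2}$$
The maximum is $\frac12+\Gamma$, where $\Gamma=\|W\|/4$, and it is attained by $\eta$. We write $\mathrm{regret}(s)=\frac12+\Gamma-\mathrm{AUC}^D(s)$.

A scorer *dominates* another if the region under its ROC curve contains that of the other, with ties interpolated linearly. The dominance is *strict* if its AUC is also larger.

### 2.2. The price of ignoring a corruption

Suppose we maximise the corrupted AUC over some class of scorers. The most clean AUC we can lose, relative to the best member of the class, is
$$\mathrm{price}_{\mathrm{AUC}}=\sup\big\{\mathrm{AUC}^D(s)-\mathrm{AUC}^D(s')\ :\ \mathrm{AUC}^{\bar D}(s')\ge\mathrm{AUC}^{\bar D}(s)\big\}.$$
We define $\mathrm{price}_{\mathrm{BER}}$ in the same way, using classifiers and $1-\mathrm{BER}$. A measure is *immune* to the corruption if its price is zero.

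### 2.3. Special cases of corruption

We call $\bar D$ a *signed contamination* of $D$ if
$$\bar P=(1-\alpha)P+\alpha Q,\qquad \bar Q=\beta P+(1-\beta)Q\tag{3}$$
for real $\alpha,\beta$ with $\alpha+\beta<1$. Any converse must allow negative weights, because undoing a contamination also preserves the order of scorers. If $D$ is *weakly separable*, meaning that $\operatorname{ess\,inf}\eta=0$ and $\operatorname{ess\,sup}\eta=1$, then nonnegativity of $\bar P,\bar Q$ forces $\alpha,\beta\in[0,1]$. In that case Equation 3 is precisely the MC framework.

We call $\bar D$ a *label noise* corruption if $\bar M=M$. This covers every process that flips labels with probabilities depending on the instance and the label.

## 3. AUC is immune only to mutual contamination

We first describe how the clean and corrupted AUC can vary together. The price and the converse both follow from this description.

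### 3.1. The price is a distance from contamination

Associate with each scorer the point
$$A(s)=\big(\mathrm{AUC}^D(s)-\tfrac12,\ \mathrm{AUC}^{\bar D}(s)-\tfrac12\big).$$
By Equation 2, it lies in the convex set
$$\mathcal Z=\Big\{\tfrac14\Big(\int\sigma\,dW,\int\sigma\,d\bar W\Big)\ :\ \sigma\colon\mathcal X^2\to[-1,1]\Big\}.$$
This set is what we could attain if each pair of instances could be ordered separately, with no regard for transitivity. Our main result is that very simple scorers already realise a constant fraction of it, in every direction.

Given $f,g\ge0$ with $f+g\le1$, assign $x$ to one of three blocks with probabilities $f(x)$, $g(x)$ and $1-f(x)-g(x)$. Let $s$ rank the blocks in this order from the top, and let $s'$ exchange the first two. We call $(s,s')$ a *swap pair*. The two clean ROC curves enclose a parallelogram of signed area $W(f,g)$, and otherwise coincide. The same holds for $\bar D$, so
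$$A(s)-A(s')=\big(W(f,g),\bar W(f,g)\big).$$
Under either distribution, the member of a swap pair with the larger AUC dominates the other.

**Proposition 1.** *For any $D$ and $\bar D$, every point of $\frac1{54}\mathcal Z$ equals $A(s)-A(s')$ for some swap pair $(s,s')$.*

Arbitrary differences $A(s)-A(s')$ lie in $2\mathcal Z$. The price is therefore governed by
$$\Delta=\frac12\min_{\mu\ge0}\|W-\mu\bar W\|.$$

**Corollary 2.** *For any $D$ and $\bar D$,*
$$\frac{\Delta}{108}\le\mathrm{price}_{\mathrm{AUC}}\le\Delta.$$
*The lower bound is witnessed by a pair in which $s$ dominates $s'$ under $D$, while $s'$ dominates $s$ under $\bar D$.*

Thus the lower bound applies to *every* selection criterion that is monotone in the corrupted ROC curve, even one designed with full knowledge of the corruption. The case $\Delta=0$ gives the converse to immunity.

**Corollary 3.** *For any $D$ and $\bar D$, the following are equivalent.*

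*(a) $\bar D$ is a signed contamination of $D$.*

*(b) The AUC is immune to the corruption.*

*(c) No scorer strictly dominates another under $D$ while being strictly dominated by it under $\bar D$.*

*(d) For every finite-valued, possibly randomised feature $T$ of the instance, the corrupted class-probability given $T$ maximises the clean AUC among functions of $T$.*

By (c), no measure that rewards strict dominance is immune to any further corruption. This extends to partial AUC, since multiplying $f$ and $g$ by a small constant moves the reversal to the top of the list. By (d), only signed contaminations justify ranking by corrupted class-probabilities regardless of which features are retained.

As an example, consider selection bias, where $\bar P\propto wP$ and $\bar Q\propto wQ$ for a weight function $w>0$. This preserves the Bayes-optimal ranking. However, (a) requires both $w\eta$ and $w(1-\eta)$ to be affine in $\eta$. Unless $\eta$ takes only two values, this forces $w$ to be constant.

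### 3.2. Accurate and simple scorers are affected

One might hope that these reversals involve only poor or contrived scorers. In fact, they persist arbitrarily close to the optimum, with a gap proportional to the distance from it.

**Proposition 4.** *For any $D$, $\bar D$ and $r\in(0,2\Gamma]$, there are scorers $s,s'$, both with regret at most $r$, such that $\mathrm{AUC}^{\bar D}(s')\ge\mathrm{AUC}^{\bar D}(s)$ and*
$$\mathrm{AUC}^D(s)-\mathrm{AUC}^D(s')\ge\frac{r}{224\,\Gamma}\cdot\Delta .$$

Reversals also occur among deterministic decision trees of bounded size.

**Proposition 5.** *Suppose that $\mathcal X=\mathbb R^d$, the four class-conditionals have Lebesgue densities, and $\bar D$ is not a signed contamination of $D$. Then there are two decision trees, with halfspace splits and at most 136 leaves each, whose strict dominance is reversed by the corruption.*

**Relation to existing work.** For mutual contamination, the implications from (a) to (b) and (d) are due to Menon et al. (2015, Corollary 3 and Proposition 5). Charoenphakdee et al. (2019), Haddad (2022) and Xie et al. (2024) give further sufficient conditions within that framework. The equivalence of (a) and (d) is in substance the uniqueness theorem of Bolker (1966): two quotients of measures that order events alike are related by a fractional linear map. We are not aware of an earlier quantitative form.

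Bounding an ordering objective through pairs of blocks is a familiar device (Charikar et al., 2007). For general antisymmetric weights, however, orderings capture no constant fraction of the total weight (Erdős & Moon, 1965). The new step here is Lemma 14, which finds a single slice that controls every combination $aW+b\bar W$ at once.

## 4. BER is immune to more

Menon et al. (2015) derive the immunity of the AUC from that of the BER. Outside the MC framework, the two measures behave differently. Define the *drift*
$$\kappa=\min_{t\in\mathbb R}\big\|\bar M-tP-(1-t)Q\big\|,$$
which measures the part of the corrupted marginal that no change of base rate explains.

**Proposition 6.** *For any $D$ and $\bar D$,*
$$\mathrm{price}_{\mathrm{BER}}=\frac12\min_{\mu\ge0}\big\|(P-Q)-\mu(\bar P-\bar Q)\big\|.$$
*Further, $B/8\le\Delta\le B$, where $B=2\,\mathrm{price}_{\mathrm{BER}}+\kappa\,\|P-Q\|$.*

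Thus, up to constants, *the price for the AUC is the price for the BER plus a drift term*. The BER is immune exactly when $\bar P=\lambda P+N$ and $\bar Q=\lambda Q+N$ for some $\lambda>0$ and a common signed measure $N$. Mutual contamination is the case $N=\beta P+\alpha Q$, but $N$ may also consist of arbitrary outliers.

For concreteness, take $\mathcal X=\{1,2,3\}$ and
$$P=\delta_1,\qquad Q=\delta_2,\qquad \bar P=\tfrac12(\delta_1+\delta_3),\qquad \bar Q=\tfrac12(\delta_2+\delta_3).$$
The BER is immune. Yet $f=(\frac12,0,1)$ and $g=(\frac12,\frac14,0)$ give $W(f,g)=\frac18$ and $\bar W(f,g)=-\frac1{32}$.

This example also shows that Proposition 1 must lose some constant. The form $4\bar W-2W=\delta_2\wedge\delta_1+\delta_1\wedge\delta_3+\delta_3\wedge\delta_2$ is cyclic. In the corresponding direction, scorers reach only a third of the way to the boundary of $\mathcal Z$.

The BER can survive such corruptions because it is linear. Under mutual contamination, any classification measure can be rewritten in terms of the corrupted error rates, given $\alpha$, $\beta$ and $\pi$. Elsewhere, at most one linear functional of the clean rates can be rewritten in this way.

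**Proposition 7.** *Suppose that $\mathrm{span}(P,Q)\ne\mathrm{span}(\bar P,\bar Q)$, and let $\nu$, possibly zero, span their intersection. Let $\Psi$ be continuous, and suppose that $\Psi(P(f),Q(f))$ is determined by $(\bar P(f),\bar Q(f))$ for all classifiers $f$. Then $\Psi(P(f),Q(f))$ is a function of $\nu(f)$ alone.*

Under label noise with $\bar\eta$ not affine in $\eta$, we may take $\nu=M$. The only continuous measures that survive are then functions of the rate of positive predictions.

**Relation to existing work.** Immunity of the BER to class-conditional noise goes back to Blum & Mitchell (1998). The rewriting of clean rates in terms of corrupted ones is due to Scott et al. (2013). Proposition 7 shows how far that technique extends.

## 5. The price of label noise is exact

When the marginal is unchanged, transitivity costs nothing.

**Proposition 8.** *Suppose that $\bar M=M$. Then, for every $z\in\mathcal Z$ and $\epsilon\in(0,1]$, there is a finite-valued scorer $s$ with $A(s)=(1-\epsilon)z$.*

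Both prices therefore reduce to regressions of $\eta$ on $\bar\eta$.

**Corollary 9.** *Suppose that $\bar M=M$. Let $\zeta_\mu=\eta-\mu\bar\eta$, and draw $\mathsf X,\mathsf X'$ independently from $M$. Then*
$$\mathrm{price}_{\mathrm{AUC}}=\min_{\mu\ge0}\frac{\mathbb E|\zeta_\mu(\mathsf X)-\zeta_\mu(\mathsf X')|}{2\pi(1-\pi)},\qquad
\mathrm{price}_{\mathrm{BER}}=\min_{\mu\ge0}\frac{\mathbb E|\zeta_\mu(\mathsf X)-\mathbb E\zeta_\mu(\mathsf X)|}{2\pi(1-\pi)}.$$
*In particular, $\mathrm{price}_{\mathrm{BER}}\le\mathrm{price}_{\mathrm{AUC}}\le2\,\mathrm{price}_{\mathrm{BER}}$.*

Hence either measure is immune exactly when $\bar\eta$ is an increasing affine function of $\eta$. For instance, in positive and unlabelled learning with labelling propensity $c(x)$, we have $\bar\eta=c\eta$. Under weak separability, immunity forces $c$ to be constant on the positives. The assumption of Elkan & Noto (2008) that positives are labelled completely at random is thus *necessary*.

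We can also determine the best multiplicative guarantee. Define
$$\mathrm{ratio}=\sup\Big\{\frac{\mathrm{regret}(s')}{\mathrm{regret}(s)}\ :\ \mathrm{AUC}^{\bar D}(s')\ge\mathrm{AUC}^{\bar D}(s),\ \mathrm{regret}(s)>0\Big\}.$$

**Corollary 10.** *Suppose that $\bar M=M$. Then $\mathrm{ratio}$ is the infimum of $L/\ell$ over all $0<\ell\le L<\infty$ such that*
$$\ell\,\big(\eta(x)-\eta(x')\big)\le\bar\eta(x)-\bar\eta(x')\le L\,\big(\eta(x)-\eta(x')\big)\tag{4}$$
*for $M\otimes M$-almost every pair with $\eta(x)\ge\eta(x')$. It is infinite if there are no such $\ell,L$.*

For example, let $\eta(\mathsf X)$ be uniform on $[0,1]$, and flip each label with probability $\eta(1-\eta)\le\frac14$. Then $\bar\eta=2\eta-3\eta^2+2\eta^3$, whose slope ranges over $[\frac12,2]$. The Bayes-optimal ranking is unchanged, but the ratio is $4$. By contrast, a constant flip probability of $0.49$ has ratio $1$.

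**Relation to existing work.** Menon et al. (2018) prove AUC consistency and regret bounds for a family of order-preserving noise processes. Kato et al. (2019) use a similar order assumption for positive and unlabelled data. The results above apply to all label noise, and are exact for worst-case model classes. The first objective in Corollary 9 is the population form of Wilcoxon rank regression (Jaeckel, 1972).

## 6. Ignoring the corruption is minimax

We finally ask whether a rule that inspects all of $\bar D$, rather than just ROC curves, can avoid the price. Define
$$\Theta(D,\bar D)=\Big\|\frac{W}{\|W\|}-\frac{\bar W}{\|\bar W\|}\Big\|.$$
By Lemma 13, this is a metric on distributions modulo signed contamination.

A *corruption model* $\mathcal F$ is any set of pairs $(D,\bar D)$. It *admits clean labels* if $(\bar D,\bar D)\in\mathcal F$ whenever $(D,\bar D)\in\mathcal F$. A *selection rule* knows $\mathcal F$, receives $\bar D$ and a finite class $\mathcal S$ of scorers, and returns a possibly random $\hat s\in\mathcal S$. Its *risk* is the supremum, over all $\mathcal S$ and $(D,\bar D)\in\mathcal F$, of
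$$\frac1\Gamma\Big(\max_{s\in\mathcal S}\mathrm{AUC}^D(s)-\mathbb E\,\mathrm{AUC}^D(\hat s)\Big).$$

**Proposition 11.** *Let $\mathcal F$ admit clean labels, and let $\Theta^*=\sup_{\mathcal F}\Theta$. Then maximising the corrupted AUC has risk at most $2\Theta^*$, and every selection rule has risk at least $\Theta^*/432$.*

Thus, in any such model, *either ignoring the corruption has zero risk, or no rule does*. For rules that see only a finite sample, it suffices that $(\bar D,\bar D)$ be a total variation limit of members of $\mathcal F$. This is because sample laws, AUCs and $\Gamma$ are all continuous in total variation.

**Relation to existing work.** Zhu et al. (2024) show that ignoring label noise is nearly minimax for misclassification error, over models defined by a relative signal strength. Proposition 11 concerns ranking, and needs no structure beyond admitting clean labels.

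## 7. Conclusion

Mutual contamination, with signed weights, is the full extent of AUC immunity. The cost of ignoring any other corruption is proportional to its distance from this family, can be computed exactly under label noise, and cannot be avoided by a better selection rule when clean labels are a possibility.

We have not optimised the constants. Our lower bounds also choose the class of scorers adversarially, and it remains open which corruptions preserve the order of a fixed class such as linear scorers.

## A. Helper results

The *support function* of a set $C\subset\mathbb R^2$ is $(a,b)\mapsto\sup_{(x,y)\in C}(ax+by)$. We repeatedly use the fact that a compact convex set contains any set whose support function is pointwise no larger.

### A.1. Ranges of two measures

**Lemma 12.** *Let $\nu,\bar\nu$ be nonzero finite signed measures on the same space, and let $C=\{(\nu(h),\bar\nu(h)):|h|\le1\}$.*

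*(i) $C$ is compact, convex and symmetric, with support function $\|a\nu+b\bar\nu\|$.*

*(ii) $\max\{x:(x,y)\in C,\ y\le0\}=\min_{\mu\ge0}\|\nu-\mu\bar\nu\|$.*

*(iii) If $\|\nu\|=\|\bar\nu\|=1$, then some $(x,y)\in C$ has $\min(x,-y)\ge\|\nu-\bar\nu\|/4$.*

*Proof.* Compactness follows from weak-* compactness of the unit ball of $L^\infty(|\nu|+|\bar\nu|)$. The rest of (i) is immediate.

For (ii), the left side equals $\max_C\inf_{\mu\ge0}(x-\mu y)$. Exchange the two operations by the minimax theorem, and apply (i). The infimum is attained because $\bar\nu\ne0$.

For (iii), the minimax theorem gives $\max_C\min(x,-y)=\min_{t\in[0,1]}n_t$, where $n_t=\|(1-t)\nu-t\bar\nu\|$. By the triangle inequality,
$$n_t\ge|1-2t|\qquad\text{and}\qquad n_t\ge\tfrac12\|\nu-\bar\nu\|-|1-2t|.$$
Adding these proves the claim. □

In particular, $\mathcal Z$ has support function $\frac14\|aW+b\bar W\|$.

### A.2. Properties of $W$ and $\bar W$

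**Lemma 13.** *$\bar D$ is a signed contamination of $D$ if and only if $\bar W=\lambda W$ for some $\lambda>0$.*

*Proof.* Expanding Equation 3 gives $\bar W=(1-\alpha-\beta)W$.

Conversely, if $\bar W=\lambda W$, then $\bar Q(g)\bar P-\bar P(g)\bar Q\in\mathrm{span}(P,Q)$ for every bounded $g$. Distinct probability measures are linearly independent, so $(\bar P(g),\bar Q(g))$ takes every value in $\mathbb R^2$. Hence $\bar P,\bar Q\in\mathrm{span}(P,Q)$. Both have mass one, so they have the form in Equation 3, and $1-\alpha-\beta=\lambda>0$. □

For the remainder, let $E=\{\eta>\pi\}$, and let $\phi$ equal $1$ on $E$ and $-1$ elsewhere. Then $(P-Q)(\phi)=\|P-Q\|$.

Let $M_0=t_0P+(1-t_0)Q$ attain the minimum defining the drift, and let $R=\bar M-M_0$. Then $R(1)=0$, $\|R\|=\kappa\le2$, and
$$\|R+c(P-Q)\|\ge\kappa\quad\text{for all }c\in\mathbb R.\tag{5}$$

**Lemma 14.** *For any $D$ and $\bar D$, at least one of the following holds.*

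*(I) $\|K\|\le82\,\|K(\cdot,1)\|$ for all $K\in\mathrm{span}(W,\bar W)$.*

*(II) $\|K\|\le24\,\|K(\cdot,1+t\phi)\|$ for all $K\in\mathrm{span}(W,\bar W)$ and all $t\in[\frac12,1]$.*

*Proof.* Let
$$u=\frac{P-Q}{\|P-Q\|},\qquad \bar u=\pm\frac{\bar P-\bar Q}{\|\bar P-\bar Q\|},$$
with the sign chosen so that $\|\bar u-u\|\le\|\bar u+u\|$. Put $v=\bar u-u$ and $e=\|v\|$.

By Equation 1, every $K$ in the span can be written as
$$K=a\,u\wedge M_0+b\,\bar u\wedge\bar M=z\wedge\bar M-a\,u\wedge R,\qquad z=au+b\bar u.$$
Hence $\|K\|\le2S$, where $S=\|z\|+|a|\kappa$. For bounded $g$,
$$K(\cdot,g)=\bar M(g)\,z-z(g)\,\bar M-aR(g)\,u+a\,u(g)\,R.\tag{6}$$
Since $u$, $z$ and $R$ have total mass zero, $K(\cdot,1)=z$.

*Case 1: $e\ge\kappa/20$.* Choose $b'\in\{a,-a\}$ with $|b-b'|=\big||a|-|b|\big|$. This quantity is at most $\|z\|$, because $u$ and $\bar u$ have unit norm. By the choice of sign for $\bar u$,
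$$|a|e\le\|au+b'\bar u\|\le\|z\|+|b-b'|\le2\|z\|.$$
Thus $S\le\|z\|+20|a|e\le41\|z\|$, which gives (I).

*Case 2: $e<\kappa/20$.* Here $e<\frac1{10}$. Let $g=1+t\phi$ and $Y=\|K(\cdot,g)\|$. Note that $u(g)=t$ and $z(g)=tz(\phi)$. The measure in Equation 6 has total mass $-tz(\phi)$, so
$$t\,|z(\phi)|\le Y.$$

Write $z=(a+b)u+bv$. Since $u(\phi)=1$, we have $z-z(\phi)u=b\,(v-v(\phi)u)$. Therefore
$$\|z\|\le|z(\phi)|+2|b|e\le2Y+2|b|e.\tag{7}$$

Next, substitute $z=(a+b)u+bv$ in the first term of Equation 6. For some real $c$,
$$taR+cu=K(\cdot,g)+tz(\phi)\,\bar M-\bar M(g)\,b\,v.$$
The left side has norm at least $t|a|\kappa$, by Equation 5. The right side has norm at most $2Y+(1+t)|b|e$. Dividing by $t\ge\frac12$,
$$|a|\kappa\le4Y+3|b|e.\tag{8}$$

Adding Equations 7 and 8 gives $S\le6Y+5|b|e$. Finally, $|b|\le|a|+\|z\|$, so
$$5|b|e\le\tfrac14|a|\kappa+\tfrac12\|z\|\le\tfrac12S.$$
Hence $S\le12Y$, which gives (II). □

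## B. Proofs of the main results

### B.1. AUC is immune only to mutual contamination

*Proof of Proposition 1.* Fix $\gamma\colon\mathcal X\to(0,1]$. For $|h|\le1$, form the swap pair with $f=\gamma(1+h)/2$ and $g=\gamma(1-h)/2$. By antisymmetry, for $K=aW+b\bar W$,
$$K(f,g)=\tfrac12K(\gamma h,\gamma).$$
This is linear in $h$. By Lemma 12(i), as $h$ varies, the differences $A(s)-A(s')$ fill a compact convex set whose support function is at least
$$\tfrac12\,(\inf\gamma)\,\|K(\cdot,\gamma)\|.$$

If (I) of Lemma 14 holds, take $\gamma=1$. The bound is then at least $\|K\|/164$.

If (II) holds, take $\gamma=\frac23(1+\phi/2)$, whose values lie in $\{\frac13,1\}$. The bound is then at least
$$\frac12\cdot\frac13\cdot\frac23\cdot\frac{\|K\|}{24}=\frac{\|K\|}{216}.$$

In both cases it is at least $\|K\|/216$, which is the support function of $\mathcal Z/54$. □

*Proof of Corollary 2.* By Lemma 12(ii), the largest $x$ with $(x,y)\in2\mathcal Z$ and $y\le0$ is $\Delta$. Every difference $A(s)-A(s')$ lies in $2\mathcal Z$, which gives the upper bound. By Proposition 1, the maximising point divided by $108$ is realised by a swap pair. This gives the lower bound and the dominance claims. □

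We record one further consequence. Let $\bar\Gamma=\|\bar W\|/4$. Apply Lemma 12(iii) to $W/\|W\|$ and $\bar W/\|\bar W\|$, and then apply Proposition 1. This yields a swap pair with
$$W(f,g)\ge\frac{\Gamma\,\Theta}{216},\qquad \bar W(f,g)\le-\frac{\bar\Gamma\,\Theta}{216}.\tag{9}$$

*Proof of Corollary 3.* Lemma 13 and Equation 2 show that (a) implies (b). Strict dominance increases the AUC, so (b) implies (c). The corrupted class-probability given $T$ maximises the corrupted AUC among functions of $T$, so (b) implies (d).

Suppose that (a) fails. Then $\Theta>0$ by Lemma 13, and the swap pair in Equation 9 violates (c). Let $T$ record the block of this pair to which an instance is assigned. Since $\bar W(f,g)<0$, the corrupted class-probability ranks the second block above the first. By Equation 2 applied to $T$, this costs at least $W(f,g)>0$ relative to the best function of $T$. So (d) fails as well. □

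*Proof of Proposition 4.* Let $\theta=r/(4\Gamma)\le\frac12$. If (I) of Lemma 14 holds, let $F=\mathcal X$ and $c=-1$. Otherwise, let $F=E$ and $c=1$. For $|h|\le1$, define
$$s_h(x)=\begin{cases}3&\text{with probability } f(x)=\theta(1+h(x))/2,\\ c&\text{with probability } g(x)=\theta(1-h(x))/2,\\ \eta(x)+\mathbf 1_E(x)&\text{with probability }1-\theta.\end{cases}$$
The third score is a strictly increasing function of $\eta$. It lies between $c$ and $3$ on $F$, and below $c$ elsewhere.

With probability at least $(1-\theta)^2$, any given pair is ordered as $\eta$ orders it. By Equation 2,
$$\mathrm{regret}(s_h)\le\tfrac12\big(1-(1-\theta)^2\big)\|W\|\le4\theta\Gamma=r.$$

Passing from $s_h$ to $s_{-h}$ exchanges $f$ and $g$. Hence
$$\mathrm{AUC}^D(s_h)-\mathrm{AUC}^D(s_{-h})=W(f,g)+W\big(f-g,(1-\theta)\mathbf 1_F\big)=\theta\,W(h,\gamma),$$
where $\gamma=\theta/2+(1-\theta)\mathbf 1_F$. The same identity holds for $\bar D$. The differences $A(s_h)-A(s_{-h})$ thus fill a compact convex set with support function $\theta\|K(\cdot,\gamma)\|$, where $K=aW+b\bar W$.

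In case (I), $\gamma$ is the constant $1-\theta/2\ge\frac34$. In case (II), $\gamma=\frac12(1+(1-\theta)\phi)$. In either case, Lemma 14 shows that the support function is at least $\theta\|K\|/112$. The set therefore contains $\frac{\theta}{56}\cdot2\mathcal Z$. By Lemma 12(ii), it has a point with $y\le0$ and $x=\theta\Delta/56=r\Delta/(224\Gamma)$. □

*Proof of Proposition 5.* We use two classical facts. The first is the Cramér–Wold theorem: a finite signed measure on $\mathbb R^d$ that vanishes on all halfspaces is zero. The second is due to Stromquist & Woodall (1985): given $n$ atomless probability measures on an interval and $p\in[0,1]$, some union of at most $n$ subintervals has mass $p$ under all of them.

Choose a halfspace $H$ with $P(H)\ne Q(H)$. Let $\gamma_0=1$ and $\gamma_1=(1+\mathbf 1_H)/2$. The measures $W(\cdot,\gamma_0)$ and $W(\cdot,\gamma_1)$ form a basis of $\mathrm{span}(P,Q)$.

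Suppose that $\bar W(\cdot,\gamma_i)$ were a positive multiple of $W(\cdot,\gamma_i)$ for both $i$. Then $\mathrm{span}(\bar P,\bar Q)=\mathrm{span}(P,Q)$, and $\bar P-\bar Q$ would be a positive multiple of $P-Q$. This would make $\bar D$ a signed contamination. So, for some $\gamma\in\{\gamma_0,\gamma_1\}$, the nonzero measures $\nu=W(\cdot,\gamma)$ and $\bar\nu=\bar W(\cdot,\gamma)$ are either linearly independent or negatively proportional.

If they are independent, the vectors $(\nu(H'),\bar\nu(H'))$ span $\mathbb R^2$ as $H'$ ranges over halfspaces, by Cramér–Wold. If they are negatively proportional, some halfspace has $\nu(H')\ne0$. Either way, some linear combination $h$ of at most two halfspace indicators has $\nu(h)>0>\bar\nu(h)$.

Rescale so that $|h|\le\frac14$, and put $f=\gamma/2+h$ and $g=\gamma/2-h$. These define a swap pair with
$$W(f,g)=\nu(h)>0>\bar\nu(h)=\bar W(f,g).$$

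The functions $f$ and $g$ are constant on each of the at most eight cells cut out by the three halfspaces. Within a cell, the first coordinate is atomless under each of the four class-conditionals. Apply the Stromquist–Woodall theorem once to select a fraction $f$ of the cell under all four, and once more to the remainder to select a fraction $g$ of the cell. This uses at most 16 thresholds per cell, and leaves the masses of all blocks unchanged. The resulting trees have at most $8\cdot17=136$ leaves. □

### B.2. BER is immune to more

*Proof of Proposition 6.* Differences of two classifiers are exactly the functions $h$ with $|h|\le1$. The formula for $\mathrm{price}_{\mathrm{BER}}$ follows from Lemma 12(ii).

For $\mu\ge0$, let $K=W-\mu\bar W$ and $z=(P-Q)-\mu(\bar P-\bar Q)$. By Equation 1,
$$K=z\wedge\bar M-(P-Q)\wedge R.$$
Thus $\frac12\|K\|\le\|z\|+\kappa\|P-Q\|$. Minimising over $\mu$ gives $\Delta\le B$.

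Conversely, $\|z\|=\|K(\cdot,1)\|\le\|K\|$. Also,
$$K(\cdot,\phi)=\bar M(\phi)\,z-z(\phi)\,\bar M-R(\phi)\,(P-Q)+\|P-Q\|\,R.$$
By Equation 5, $\kappa\|P-Q\|\le\|K\|+2\|z\|\le3\|K\|$. Hence $B\le4\|K\|$ for every $\mu\ge0$, and so $B\le8\Delta$. □

*Proof of Proposition 7.* Let $V=\mathrm{span}(P,Q)$ and $\bar V=\mathrm{span}(\bar P,\bar Q)$. Each classifier defines a linear functional on $V+\bar V$ by integration. These functionals form a convex set $C$ in the dual space. It contains zero and spans that space, so it has nonempty interior. The performance measure is a continuous function $G$ on $C$.

Let $N$ and $\bar N$ be the annihilators of $V$ and $\bar V$. For $c,c'\in C$, we have $G(c)=G(c')$ whenever $c-c'\in N$, by definition. The same holds whenever $c-c'\in\bar N$, by hypothesis.

At an interior point of $C$, a small step in $N+\bar N$ can be taken as a small step in $N$ followed by one in $\bar N$. So $G$ is constant along every interior segment with direction in $N+\bar N$.

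For general $c,c'\in C$ with $c-c'\in N+\bar N$, shrink both towards a common interior point and pass to the limit. This again gives $G(c)=G(c')$. Finally, $N+\bar N$ is the annihilator of $V\cap\bar V=\mathrm{span}(\nu)$. □

### B.3. The price of label noise is exact

*Proof of Proposition 8.* Let $\mathcal A_k$ be the set of points $A(s)$ for scorers $s$ whose score is uniform on $\{1,\dots,k\}$ under $M$. For such a scorer,
$$\mathbb E_{\mathsf X'\sim M}\,\mathrm{sign}(i-s(\mathsf X'))=\frac{2i-1-k}{k}.$$
Since $W=(P-Q)\wedge M$ and $\bar W=(\bar P-\bar Q)\wedge M$, Equation 2 gives
$$A(s)=\frac1k\big((P-Q)(m_s),\ (\bar P-\bar Q)(m_s)\big),\qquad m_s(x)=\mathbb E\,s(x).$$

Choosing between two such scorers by a fresh coin flip for each instance keeps the score uniform, and averages $m_s$. So $\mathcal A_k$ is convex. Splitting each score uniformly at random into $l$ consecutive scores leaves $\sigma_s$ unchanged, so $\mathcal A_k\subseteq\mathcal A_{kl}$. Hence $\mathcal A=\bigcup_k\mathcal A_k$ is a convex subset of $\mathcal Z$.

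Fix $(a,b)$, and let $\zeta$ be the density of $a(P-Q)+b(\bar P-\bar Q)$ with respect to $M$. It has mean zero. Let $\mathsf V$ be the quantile rank of $\zeta(\mathsf X)$, with ties broken at random, so that $\mathsf V$ is uniform on $[0,1]$. For the scorer $s=\lceil k\mathsf V\rceil$, as $k\to\infty$,
$$\langle(a,b),A(s)\rangle\to\mathbb E[\zeta(\mathsf X)\mathsf V].$$
With $(\mathsf X',\mathsf V')$ an independent copy of $(\mathsf X,\mathsf V)$,
$$\|aW+b\bar W\|=\mathbb E|\zeta(\mathsf X)-\zeta(\mathsf X')|=2\,\mathbb E[\zeta(\mathsf X)\,\mathrm{sign}(\mathsf V-\mathsf V')]=4\,\mathbb E[\zeta(\mathsf X)\mathsf V].$$

So $\mathcal A$ and $\mathcal Z$ have the same support function. Being convex, $\mathcal A$ contains the relative interior of $\mathcal Z$. As $\mathcal Z$ is symmetric, this relative interior contains $(1-\epsilon)\mathcal Z$. □

*Proof of Corollary 9.* By Lemma 12(ii), there is a point $z=(\Delta/2,y)\in\mathcal Z$ with $y\le0$. Proposition 8 provides scorers at $\pm(1-\epsilon)z$. Together with Corollary 2, this gives $\mathrm{price}_{\mathrm{AUC}}=\Delta$.

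The density of $P-Q$ with respect to $M$ is $(\eta-\pi)/(\pi(1-\pi))$, and similarly for $\bar P-\bar Q$. Substituting these into $\Delta$ and Proposition 6, and rescaling $\mu$, gives the two formulae. The comparison follows from Jensen's inequality and the triangle inequality. □

*Proof of Corollary 10.* With respect to $M\otimes M$, the densities of $W$ and $\bar W$ are positive multiples of $\eta(x)-\eta(x')$ and $\bar\eta(x)-\bar\eta(x')$.

Suppose that Equation 4 holds. By Equation 2, there is a constant $c>0$ such that the corrupted regret of every scorer lies between $c\ell$ and $cL$ times its clean regret. Hence $\mathrm{ratio}\le L/\ell$.

For the lower bound, let $O$ consist of the pairs with $\eta(x)>\eta(x')$, together with those having $\eta(x)=\eta(x')$ and $\bar\eta(x)<\bar\eta(x')$. Both densities vanish outside $O$ and its transpose.

Given $\psi\colon O\to[0,1]$, put $\sigma=1-2\psi$ on $O$ and extend it antisymmetrically. The corresponding point of $\mathcal Z$ has clean regret $\int_O\psi\,dW$. Its corrupted AUC is a constant minus $\int_O\psi\,d\bar W$. Applying Proposition 8 with $\epsilon\to0$,
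$$\mathrm{ratio}\ge\frac{\int_O\psi'\,dW}{\int_O\psi\,dW}\qquad\text{whenever}\qquad\int_O\psi'\,d\bar W\le\int_O\psi\,d\bar W,$$
provided that the numerator is positive. A zero denominator gives an infinite ratio.

Suppose that $\bar\eta(x)\le\bar\eta(x')$ on a non-null set $O'\subseteq O$, and take $\psi=0$. If $W(O')>0$, take $\psi'=\mathbf 1_{O'}$. Otherwise $\bar W(O')<0$, and we take $\psi'=(1-\delta)\mathbf 1_{O'}+\delta$ for a small $\delta>0$. In both cases the ratio is infinite, and Equation 4 cannot hold.

In the remaining case, the quotient $q=(\bar\eta(x)-\bar\eta(x'))/(\eta(x)-\eta(x'))$ is defined and positive almost everywhere on $O$. Fix $0<L'<\operatorname{ess\,sup}q$ and $\ell'>\operatorname{ess\,inf}q$. Let $\psi$ and $\psi'$ be positive multiples of the indicators of $\{q>L'\}$ and $\{q<\ell'\}$, scaled to have equal $\bar W$-integrals. This gives $\mathrm{ratio}\ge L'/\ell'$. Letting $L'$ and $\ell'$ tend to their limits completes the proof. □

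### B.4. Ignoring the corruption is minimax

*Proof of Proposition 11.* Taking $\mu=\|W\|/\|\bar W\|$ shows that $\Delta\le2\Gamma\Theta$. The upper bound follows from Corollary 2.

For the lower bound, fix $(D,\bar D)\in\mathcal F$, and let $\mathcal S=\{s,s'\}$ be the swap pair in Equation 9. Suppose that the rule returns $s$ with probability $p$ when given $\bar D$ and $\mathcal S$.

On the pair $(D,\bar D)$, its normalised loss is at least $(1-p)\Theta/216$. On the pair $(\bar D,\bar D)\in\mathcal F$, it receives the same input, and its normalised loss is at least $p\,\Theta/216$. One of these is at least $\Theta/432$. Taking the supremum over $\mathcal F$ proves the claim. □
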